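# Failure of the convex hull formula and worst-case cost of time sharing for classical-quantum arbitrarily varying multiple access channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random code capacity region of a two-sender arbitrarily varying multiple access channel is commonly written as the convex hull of a union of pentagons. Dasgupta, Warsi and Hayashi state this formula for classical-quantum channels. We show that it is false, even classically, and determine how far it can be improved for finite inputs and a finite-dimensional output. The capacity region exceeds the convex hull by a factor of at most $9/5$, and a classical channel with four-letter inputs and three states attains this factor. For $T$ senders the worst-case factor is $T-o(1)$.

The correct region requires coding across several input distributions, which we call phases. Without a jammer, $T$ phases suffice. With a jammer, we prove that exactly $2^T-1$ are needed in the worst case. For a fraction $\phi$ of the capacity region, the worst-case number is $2^{TC_Z(\phi)+O(\log T)}$, where $C_Z(\phi)$ is the capacity of a Z-channel. These lower bounds hold for classical channels with six-letter inputs, a binary output and $2^T-1$ states. The examples for a fixed fraction $\phi<1$ have exponentially small rates, which is unavoidable for a sum-rate bound with bounded input alphabets.

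## I. Introduction

### A. Arbitrarily varying multiple access channel and its capacity formula

In an arbitrarily varying channel, a jammer selects the state at each channel use [2]. Jahn [3] introduced the multiple access version (AVMAC). For independent inputs $X$ and $Y$, consider the nonnegative rate pairs with

$$R_1\le \inf_Q I[X;B|Y],\qquad R_2\le \inf_Q I[Y;B|X],\qquad R_1+R_2\le \inf_Q I[XY;B],\tag{1}$$

where $Q$ is the distribution of the state. Let $\mathcal R^\star$ be the closed convex hull of these regions over all input distributions. Jahn's formula, as quoted in [6, Section II] and [7, Remark 2], identifies $\mathcal R^\star$ with the random code capacity region $\mathcal R_r$.

Dasgupta, Warsi and Hayashi [1] treat classical-quantum channels (CQ-AVMAC). They build universal decoders from independence tests, and their Theorem 3 states that $\mathcal R_r=\mathcal R^\star$. Their decoders reach the whole region (1) without time sharing, and they discuss the extension to $T$ senders. This leads to two questions. How much can be gained beyond $\mathcal R^\star$, and how many input distributions must a code combine to obtain the gain?

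### B. Convex hull and coded time sharing

Concatenating codes averages their *rates*. Coded time sharing [9] spreads one codeword over several input distributions, and so averages the *constraints*. The second operation can give more when some constraints are redundant [10, Section 15.3.3]. For a fixed channel the two agree, because the constraints are submodular. In particular, $T$ input distributions then suffice for the capacity region [11], although one may not [12].

In (1), the three infima can be attained at different $Q$, so submodularity can fail. The converse in [1] derives three averaged constraints and concludes that the rate pair lies in $\mathcal R^\star$. Our example refutes this last step. It does not affect the tests or the achievability result of [1].

### C. Relation to earlier studies

Coded time sharing is known to matter for compound channels and under state constraints [7], [8]. For the unconstrained classical AVMAC, Pereg and Steinberg [7, Eq. (11)] give the correct expression with a time-sharing variable, and present it as a restatement of Jahn's theorem. We know of no earlier work that separates the two expressions, or that gives a superlinear lower bound on the size of the time-sharing alphabet. Table I summarizes our results.

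**Table I. Worst case over $T$-sender channels**

| | Fixed channel (known) | Arbitrarily varying channel (this paper) |
|---|---|---|
| Ratio of $\mathcal R_r$ to $\mathcal R^\star$, $T=2$ | $1$ | $9/5$ |
| Ratio of $\mathcal R_r$ to $\mathcal R^\star$, large $T$ | $1$ | $T-o(1)$ |
| Phases for all of $\mathcal R_r$ | at most $T$ | $2^T-1$ |
| Phases for $\phi\mathcal R_r$ | at most $T$ | $2^{TC_Z(\phi)+O(\log T)}$ |

The base $2^{C_Z(\phi)}$ also governs brute-force approximation algorithms, where Esmer, Kulik, Marx, Neuen and Sharma [16] call it $\mathrm{brute}(1/\phi)$. Our upper bound uses a counterpart of their weighted covering families, with subsets in place of supersets.

Section II states the theorems and Section III collects tools. Section IV constructs channels with prescribed constraints. Sections V and VI treat the convex hull and the number of phases. The coding theorem and one probabilistic lemma are proved in the appendices.

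## II. Phases of a code and summary of our results

**Definition 1 (Channel and random code).** A CQ-AVMAC with $T\ge2$ senders is a family of states $\rho_{x,s}$ on a finite-dimensional system $B$. Here $x=(x_1,\dots,x_T)$ ranges over a product of finite alphabets, and $s$ ranges over an arbitrary nonempty set $\mathcal S$. In $n$ uses the output is $\rho_{x^n,s^n}=\bigotimes_j\rho_{x_j,s_j}$.

In a random code, each sender shares a key with the receiver, and the keys are independent. The error probability is averaged over keys and uniform messages, and then maximized over $s^n$. The region $\mathcal R_r$ is the closure of the set of rate tuples achievable with vanishing error.

**Definition 2 (Phases).** Let $P_j$ be the distribution of the input tuple at position $j$, averaged over messages and keys. It is a product distribution over the senders. The number of *phases* of the code is the number of distinct distributions among $P_1,\dots,P_n$.

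For a product distribution $P$ and a set $A\subseteq[T]$, put

$$f_P(A):=\inf_Q I[X_A;B|X_{A^c}]_{P,Q},$$

where $Q$ ranges over finitely supported distributions on $\mathcal S$. Write $R(A):=\sum_{i\in A}R_i$. For a set function $f$, let

$$\mathcal R(f):=\{R\in\mathbb R_+^T: R(A)\le f(A)\text{ for all }A\subseteq[T]\}.$$

We define

$$\mathcal R^{(m)}:=\bigcup_{\lambda,P_1,\dots,P_m}\mathcal R\Big(\sum_{u=1}^m\lambda_uf_{P_u}\Big),\qquad \mathcal R^\star:=\operatorname{conv}\mathcal R^{(1)},\tag{2}$$

where $\lambda$ is a probability vector. For $T=2$, this $\mathcal R^\star$ is the region of [1].

**Theorem 1 (Capacity region).** The closure of the set of rate tuples achievable by random codes with at most $m$ phases is $\mathcal R^{(m)}$. Moreover, $\mathcal R_r=\mathcal R^{(2^T-1)}$.

Theorem 1 follows from known techniques (Appendix A). It makes the next two theorems statements about all codes, whatever their construction.

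Let $\kappa_T$ be the smallest $\kappa$ such that $\mathcal R_r\subseteq\kappa\mathcal R^\star$ for every $T$-sender CQ-AVMAC.

**Theorem 2 (Gap of the convex hull formula).** We have $\kappa_2=9/5$, and for all $T\ge2$,

$$T-T^2\Big(\frac{\ln 2T}{T}\Big)^T\le\kappa_T\le T.$$

The lower bounds hold for the sum rate of a classical channel with four-letter inputs and $2^T-1$ states.

For $\phi\in(0,1]$, let $m_T(\phi)$ be the smallest $m$ such that $\phi\mathcal R_r\subseteq\mathcal R^{(m)}$ for every $T$-sender CQ-AVMAC. With $h$ the binary entropy, put

$$z(\phi):=2^{-h(\phi)/\phi},\qquad b(\phi):=1+z(\phi),\qquad C_Z(\phi):=\log b(\phi).$$

Thus $C_Z(\phi)$ is the capacity of the Z-channel whose noisy letter survives with probability $\phi$.

**Theorem 3 (Number of phases).**

(i) For all $T\ge2$, we have $m_T(1)=2^T-1$.

(ii) There is an absolute constant $T_0$ such that, for all $T\ge T_0$ and $\phi\in(0,1]$,

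$$T^{-5}\,b(\phi)^T\le m_T(\phi)\le 2T^5\,b(\phi)^T.$$

Both lower bounds hold for classical channels with six-letter inputs, a binary output and $2^T-1$ states. The lower bound in (ii) holds even if only a fraction $\phi$ of the sum capacity is required.

For example, guaranteeing half of the sum capacity takes $(5/4)^T$ phases, up to a polynomial factor. Since $z(\phi)\ge\phi/e$, polynomially many phases guarantee only a fraction $O((\log T)/T)$.

All three examples come from one construction. Each sender transmits a label and a data bit. The word formed by the labels selects a prescribed set of rate constraints, and the jammer enforces the constraint on $A$ by choosing the state $A$. We prescribe constraints that complement one another. Independent senders cannot mix the corresponding label words efficiently within one phase.

## III. Notations and Facts

Logarithms are to base two. Inequalities between vectors or set functions hold entrywise. The vector $(R-\eta)_+$ has entries $\max\{R_i-\eta,0\}$.

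**Fact 1.** The function $f_P$ is nondecreasing, vanishes on $\emptyset$, and is continuous in $P$. If each marginal of $P_\alpha$ mixes the marginals of $P$ and $P'$ with weights $1-\alpha$ and $\alpha$, then

$$f_{P_\alpha}\ge(1-\alpha)^Tf_P+\alpha^Tf_{P'}.\tag{3}$$

*Proof.* We have $I[X_A;B|X_{A^c}]=H(B|X_{A^c})-H(B|X)$. This is nondecreasing in $A$, and continuous in $P$ uniformly in the channel. It is also concave in each marginal separately. These properties survive the infimum over $Q$. For (3), apply concavity to each marginal in turn and discard the nonnegative mixed terms. ∎

**Fact 2 (Carathéodory).** If $\Gamma\subset\mathbb R^d$ is compact, every point of $\operatorname{conv}\Gamma$ is dominated by a convex combination of at most $d$ points of $\Gamma$.

*Proof.* Move the point in the direction $(1,\dots,1)$ to the boundary of the hull. Then apply Carathéodory's theorem in a supporting hyperplane. ∎

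**Fact 3.** Let $g\ge0$ be nondecreasing, and suppose that $f(A)\le g(A)+\eta|A|$ for all $A$. If $R\in\mathcal R(f)$, then $(R-\eta)_+\in\mathcal R(g)$.

*Proof.* With $A'=\{i\in A:R_i>\eta\}$, we have $(R-\eta)_+(A)=R(A')-\eta|A'|\le g(A')\le g(A)$. ∎

**Fact 4.** The function $z$ is increasing, and $\phi/e\le z(\phi)\le\phi/(2-\phi)$. For integers $1\le k\le t$,

$$\frac{z(k/t)^{-k}}{t+1}\le\binom tk\le z(k/t)^{-k}.\tag{4}$$

*Proof.* Concavity of $h$ shows that $h(\phi)/\phi$ decreases. For $y=1-\phi>0$, we have $\ln(\phi/z)=\frac{y}{1-y}\ln\frac1y\in[y,1]$, and $y\ge\ln(1+y)$. The case $\phi=1$ is immediate. Finally, $z(k/t)^{-k}=2^{th(k/t)}$, so (4) is the usual estimate for a type class [10]. ∎

The next two facts are used only in Appendix A.

**Fact 5 (Independence test, [1, Lemma 7]).** Let $\mathcal S$ be finite, let $X^n\sim P^n$, and let $0<r<f_P(A)$. There are projectors $\Pi^A_{x^n}$ such that

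$$\max_{s^n}\mathbb E\operatorname{Tr}\big[(I-\Pi^A_{X^n})\rho_{X^n,s^n}\big]\to0,\qquad \mathbb E\operatorname{Tr}\big[\Pi^A_{X^n}\sigma_{X^n_{A^c}}\big]\le2^{-nr+O(\log n)}.$$

The second bound is uniform over all families of states $\sigma_{x^n_{A^c}}$. This is the cited lemma with $X=X_A$, $Y=X_{A^c}$ and a Rényi order close to one.

**Fact 6 (Simultaneous decoding; Sen [13], in the packing form of Wilde [14, Section 6]).** For every $T$ and $\delta>0$ there is a constant $C(T,\delta)$ with the following property. Let states $\rho_w$ and projectors $\Pi_w^A$ be given for $w\in\prod_i[M_i]$ and nonempty $A\subseteq[T]$. Put $d(w,w')=\{i:w_i\ne w_i'\}$. Then some POVM identifies a uniform $w$ with error at most

$$\delta+C(T,\delta)\,\mathbb E_w\Big[\sum_{A\ne\emptyset}\operatorname{Tr}[(I-\Pi_w^A)\rho_w]+\sum_{w'\ne w}\operatorname{Tr}[\Pi_{w'}^{d(w,w')}\rho_w]\Big].$$

## IV. Construction of channels with prescribed constraints

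A *profile* is a nondecreasing function $g:2^{[T]}\to[0,1]$ with $g(\emptyset)=0$. Fix a profile $g_c$ for each word $c\in[q]^T$.

Sender $i$ transmits $x_i=(c_i,v_i)\in[q]\times\{\pm1\}$, and we call $c_i$ its label. For a product input distribution $P$, let $P(c)$ be the probability of the label word $c$, and put

$$g_P:=\sum_cP(c)\,g_c.$$

Let $P_{[c]}$ be the distribution with label word $c$ and independent uniform signs. The states are the nonempty sets $S\subseteq[T]$.

### A. Exact construction

**Lemma 1.** There is a classical channel with $f_P\le g_P$ for every $P$, and $f_{P_{[c]}}=g_c$ for every $c$.

*Proof.* In state $S$, the output is

$$B=\big(S,\ (v_i)_{i\notin S},\ Y\big),\qquad Y=E\prod_{i\in S}v_i.$$

The noise sign $E$ equals $-1$ with the probability $p\le1/2$ determined by $1-h(p)=g_c(S)$.

Let $A\neq\emptyset$. Choosing the state $S=A$ gives

$$f_P(A)\le I[X_A;Y|X_{A^c}]\le1-H(Y|X)=g_P(A).$$

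Now take $P=P_{[c]}$. The output contains the state, so the conditional mutual information is affine in $Q$, and it suffices to consider a single state $S$. If $A\not\subseteq S$, the output reveals the sign of a sender in $A$, and the information is at least $1\ge g_c(A)$. If $A\subseteq S$, then $Y$ is uniform given $X_{A^c}$, and the information equals $g_c(S)\ge g_c(A)$. ∎

Define $\mathcal G^{(m)}$ as in (2), with $g_P$ in place of $f_P$. Let $\mathcal G$ be the union of $\mathcal R(\sum_c\lambda_cg_c)$ over all probability vectors $\lambda$. By Theorem 1, the channel of Lemma 1 satisfies

$$\mathcal R^{(m)}\subseteq\mathcal G^{(m)},\qquad \mathcal R_r=\mathcal G.\tag{5}$$

### B. Case with a binary output

**Lemma 2.** For every $\eta>0$ there are $\omega>0$ and a channel with the same inputs and states and a binary output, such that $f_P\le\omega(g_P+\eta)$ for every $P$, and $f_{P_{[c]}}\ge\omega(g_c-\eta)$ for every $c$.

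*Proof.* Fix $\Lambda$ with $T/\Lambda^2\le\eta/2$. For small $\varepsilon>0$, let the output $B\in\{\pm1\}$ have mean $\varepsilon\beta_S(x)$, where

$$\beta_S(x)=\Lambda\sum_{i\notin S}v_i+\sqrt{g_c(S)}\prod_{i=1}^Tv_i.$$

Put $\beta_Q=\mathbb E_{S\sim Q}\,\beta_S$ and $\omega=\varepsilon^2/(2\ln2)$. Since $1-h(\frac{1+y}2)=\frac{y^2}{2\ln2}+O(y^4)$, we have, uniformly in $P$ and $Q$,

$$I[X_A;B|X_{A^c}]=\omega\big(V+O(\varepsilon^2)\big),\qquad V:=\mathbb E\operatorname{Var}(\beta_Q(X)\mid X_{A^c}).$$

Let $A\ne\emptyset$. In the state $S=A$, the first term of $\beta_S$ is a function of $X_{A^c}$. Hence $V\le g_P(A)$.

Next, take $P=P_{[c]}$ and any $Q$, and let $y=Q\{S:A\not\subseteq S\}$. Then

$$V\overset{a}{=}\Lambda^2\sum_{i\in A}Q\{S:i\notin S\}^2+\Big(\mathbb E_Q\sqrt{g_c(S)}\Big)^2\overset{b}{\ge}\frac{\Lambda^2y^2}{T}+(1-y)^2g_c(A)\overset{c}{\ge}g_c(A)-\frac T{\Lambda^2}.$$

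For $a$, the functions $v_i$ with $i\in A$ and the function $\prod_{i=1}^Tv_i$ are orthonormal, and each has conditional mean zero. Step $b$ uses the union bound, Cauchy–Schwarz and the monotonicity of $g_c$. Step $c$ uses $(1-y)^2g_c(A)\ge g_c(A)-2y$ and minimizes over $y$. A sufficiently small $\varepsilon$ completes the proof. ∎

For the channel of Lemma 2, Fact 3 gives

$$R\in\mathcal R^{(m)}\Rightarrow(R/\omega-\eta)_+\in\mathcal G^{(m)},\qquad R\in\mathcal G\Rightarrow\omega(R-\eta)_+\in\mathcal R_r.\tag{6}$$

Therefore any positive gap between $\mathcal G^{(m)}$ and $\mathcal G$ in the maximum of $R([T])$, or of $\min_iR_i$, persists with a binary output.

## V. Gap between the capacity region and the convex hull

### A. Lower bounds in Theorem 2

Choose $\theta\in(1/2,1)$ with

$$T\theta^T+(1-\theta)^T=1.\tag{7}$$

Such a $\theta$ exists because the left side equals $(T+1)2^{-T}<1$ at $1/2$, and $T>1$ at $1$. Put

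$$L=\frac{1-\theta^T}{(1-\theta)^T}\ge1,\qquad \Delta=\theta^T+(1-\theta)^T.$$

Take $q=2$, and write $\mathbf 1$ and $\mathbf 2$ for the two constant words. We apply Lemma 1 to the following profiles.

| Label word | Value on singletons | Value on larger sets |
|---|---|---|
| $\mathbf 1$ | $1/L$ | $1/L$ |
| $\mathbf 2$ | $1/(TL)$ | $1$ |
| any other | $0$ | $0$ |

*Bound on the convex hull.* Let $R\in\mathcal R(g_P)$ and write $P(\mathbf 1)=\alpha^T$. The inequality of arithmetic and geometric means gives $P(\mathbf 1)^{1/T}+P(\mathbf 2)^{1/T}\le1$, so $P(\mathbf 2)\le(1-\alpha)^T$. The sum of the singleton constraints, together with the constraint on $[T]$, gives

$$L\,R([T])\le\min\big\{T\alpha^T+(1-\alpha)^T,\ \ \alpha^T+L(1-\alpha)^T\big\}.$$

Both expressions are convex in $\alpha$. The first equals $1$ at $0$ and at $\theta$. The second equals $1$ at $\theta$ and at $1$. Their minimum is therefore at most $1$ on $[0,1]$. By (5), every point of $\mathcal R^\star$ has sum rate at most $1/L$.

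*A point of the capacity region.* Mix $g_{\mathbf 1}$ and $g_{\mathbf 2}$ with weights $\theta^T/\Delta$ and $(1-\theta)^T/\Delta$. By (7) and the definition of $L$, the mixture equals $1/(TL\Delta)$ on singletons and $1/(L\Delta)$ on larger sets. So all senders can achieve the rate $1/(TL\Delta)$ simultaneously, and

$$\kappa_T\ge\frac1\Delta=\frac{T}{1+(T-1)(1-\theta)^T}\ge T-T^2(1-\theta)^T.$$

Equation (7) gives $T\theta^T\ge1/2$. Hence $1-\theta\le\ln(1/\theta)\le(\ln2T)/T$, which proves the general lower bound.

For $T=2$ we have $\theta=2/3$, $L=5$ and $\Delta=5/9$. The two profiles, listed on $\{1\},\{2\},\{1,2\}$, are $(\frac15,\frac15,\frac15)$ and $(\frac1{10},\frac1{10},1)$. Thus

$$\Big(\frac9{50},\frac9{50}\Big)\in\mathcal R_r,\qquad\text{while }R_1+R_2\le\frac15\text{ on }\mathcal R^\star.\tag{8}$$

This proves $\kappa_2\ge9/5$. ∎

**Remark 1.** The two-sender channel has three states, so it satisfies Assumption 1 of [1], and (8) contradicts [1, Theorem 3]. The point in (8) also follows from the achievability half of that theorem. Apply it to blocks of five channel uses, four with label word $\mathbf 1$ and one with label word $\mathbf 2$, and use (12) below.

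**Remark 2.** The same gap occurs for deterministic codes. The output contains the state, so the symmetrizability identities of [4] would have to hold separately for each $S$. Summing over the outputs then shows that the symmetrizing distribution does not depend on its argument. Hence, in some state, the output would not depend on the inputs being symmetrized. But with label word $\mathbf 1$, flipping either sign changes the output distribution in every state. The deterministic capacity region therefore has a nonempty interior [5], and it equals $\mathcal R_r$ by elimination of randomness [3].

### B. Upper bounds in Theorem 2

Let $R\in\mathcal R(\sum_u\lambda_uf_{P_u})$. By monotonicity, the vector $r_u=(f_{P_u}(\{i\})/T)_{i}$ belongs to $\mathcal R(f_{P_u})$. Also $R\le T\sum_u\lambda_ur_u$. Since $\mathcal R^\star$ is closed under decreasing the rates, $\kappa_T\le T$.

Now let $T=2$. It suffices to compare the maxima of nonnegative linear functions over $\mathcal R_r$ and $\mathcal R^\star$. After scaling, and exchanging the senders if necessary, the function is $R_1+\xi R_2$ with $\xi\in[0,1]$. Define

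$$\ell_1(P)=f_P(\{1\})+\xi f_P(\{2\}),\qquad \ell_2(P)=(1-\xi)f_P(\{1\})+\xi f_P(\{1,2\}).$$

The maximum over $\mathcal R(f_P)$ equals $\min\{\ell_1(P),\ell_2(P)\}$, and is attained with $R_1=f_P(\{1\})$. The maximum over $\mathcal R^\star$ is therefore

$$\mu=\max_P\min\{\ell_1(P),\ell_2(P)\}.$$

Each of the two terms of $\ell_1(P)$ is at most $\ell_2(P)$. Consequently $\ell_1(P)\le2\mu$ for every $P$.

Let $R\in\mathcal R_r$ and $r=R_1+\xi R_2$. By Theorem 1 and Fact 2 with $d=2$, there are $P$, $P'$ and $\lambda\in[0,1]$ such that

$$r\le(1-\lambda)\ell_j(P)+\lambda\ell_j(P'),\qquad j=1,2.\tag{9}$$

If $\ell_2(P)$ and $\ell_2(P')$ are both at most $\mu$, then $r\le\mu$. Otherwise we may assume $\ell_2(P')>\mu$, which forces $\ell_1(P')\le\mu$. Then (9) gives

$$r\le(2-\lambda)\mu.$$

Next, apply (3) with $\alpha=\sqrt\lambda/(\sqrt\lambda+\sqrt{1-\lambda})$. By (9), both $\ell_j(P_\alpha)$ are at least $r/(\sqrt\lambda+\sqrt{1-\lambda})^2$. Hence

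$$r\le\big(1+2\sqrt{\lambda(1-\lambda)}\big)\mu.$$

The first bound is at most $9\mu/5$ when $\lambda\ge1/5$, and the second is at most $9\mu/5$ when $\lambda\le1/5$. Theorem 2 follows. ∎

## VI. Number of phases

By (6), it is enough to prove the lower bounds for the regions $\mathcal G^{(m)}$ and $\mathcal G$. We take $q=3$, so each sender has six input letters.

### A. Proof of Theorem 3(i)

The upper bound is part of Theorem 1. For the lower bound, identify the labels with $\mathbb Z_3$ and let $\mathcal C=\{c:\sum_ic_i=0\}$. Since $3^{T-1}\ge2^T-1$, we can assign distinct words $c_A\in\mathcal C$ to the nonempty sets $A$. Put $g_c=0$ for $c\notin\mathcal C$. For $c\in\mathcal C$ and $A\neq\emptyset$, put

$$g_c(A)=\frac1{T+1}\Big(|A|+\frac{\mathbb 1\{c=c_A\}}{2T}\Big).$$

These functions are profiles. The uniform mixture of the $g_{c_A}$ exceeds $|A|/(T+1)$ on every nonempty $A$. So $\mathcal G$ contains a point with $\min_iR_i>1/(T+1)$.

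We claim that every product distribution $P$ satisfies

$$1-\max_cP(c)\le2T\zeta,\qquad\text{where }\zeta:=1-P(\mathcal C).\tag{10}$$

Draw $c$ and $c'$ independently from $P$. Replacing $c_i$ by $c_i'$ produces another word with distribution $P$. If $c_i\ne c_i'$, this word and $c$ cannot both lie in $\mathcal C$. Hence $\Pr\{c_i\ne c_i'\}\le2\zeta$. Since $1-\max_cP(c)\le\Pr\{c\ne c'\}$, the union bound gives (10).

Now consider $m\le2^T-2$ phases, and select a most likely label word in each. Some $c_A$ is never selected. For this $A$, (10) gives $P_u(c_A)\le2T\zeta_u$ in every phase $u$, and so

$$(T+1)\,g_{P_u}(A)\le(1-\zeta_u)|A|+\zeta_u\le|A|.$$

Thus $\min_iR_i\le1/(T+1)$ throughout $\mathcal G^{(m)}$. ∎

### B. Lower bound in Theorem 3(ii)

We need many label words, of which any product distribution can favor only a few. Put $\ell=3T\log(T+1)+30$.

**Lemma 3.** Let $N\ge1$ and $\tau=N3^{-T}$. There are words $c^1,\dots,c^N\in[3]^T$, not necessarily distinct, such that every product distribution $P$ satisfies

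$$\sum_{j=1}^N\min\{1,P(c^j)/\tau\}\le\ell.$$

The proof is in Appendix B.

*1) Choice of parameters.* Write $z=z(\phi)$ and $b=1+z$. We may assume $b^T>T^5$, since the bound is otherwise trivial. Put

$$k=\Big\lfloor\frac{(T+1)z}{1+z}\Big\rfloor,\qquad t=\lfloor k/\phi\rfloor+1,\qquad N=\binom Tk.$$

The index $k$ maximizes the terms of $b^T=\sum_j\binom Tjz^j$. Hence $Nz^k\ge b^T/(T+1)$. Since $z\le1$, this gives $N>T$, and so $k\ge2$.

By Fact 4, $z/(1+z)\le\phi/2$. For $T\ge3$ we therefore have

$$k<\phi t,\qquad k<t\le(T+3)/2\le T.$$

Since $k/(t-1)\ge\phi$, Fact 4 also gives $\binom tk\le t\binom{t-1}k\le Tz^{-k}$. Consequently

$$D:=\binom Tk\Big/\binom tk\ge\frac{b^T}{T(T+1)}.\tag{11}$$

*2) Channel construction.* Index the words of Lemma 3 by the $k$-element sets $F\subseteq[T]$, and put $\gamma=1/(NT)$. Define the profiles

$$g_c(A)=\begin{cases}1&\text{if }c=c^F\text{ for some }F\subseteq A,\\ \gamma\min\{|A|,k-1\}&\text{otherwise.}\end{cases}$$

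Since $k\ge2$, every profile equals $\gamma$ on singletons. The uniform mixture of the $g_{c^F}$ equals $\gamma|A|$ when $|A|<k$, and is at least $1/N\ge\gamma|A|$ otherwise. Thus $\mathcal G=[0,\gamma]^T$, with maximum sum rate $\gamma T$.

*3) Analysis of codes with few phases.* Let $R\in\mathcal R(\sum_{u=1}^m\lambda_ug_{P_u})$, where $m<T^{-5}b^T$. Call $F$ *heavy* if $P_u(c^F)\ge\tau$ for some $u$, and *light* otherwise. By Lemma 3, at most $m\ell$ sets are heavy, and $\sum_{F\text{ light}}P_u(c^F)\le\ell\tau$ for each $u$.

Every $t$-element set $A$ satisfies

$$R(A)\le\gamma(k-1)+\gamma t\,\big|\{F\subseteq A:F\text{ heavy}\}\big|+\sum_u\lambda_u\sum_{F\subseteq A,\ F\text{ light}}P_u(c^F).$$

If $A$ contains a heavy set, this follows from $R(A)\le\gamma t$. Otherwise it follows from $g_c(A)\le\gamma(k-1)+\sum_{F\subseteq A}\mathbb 1\{c=c^F\}$.

A uniformly random $t$-element set contains a given $F$ with probability $1/D$. Averaging over $A$ yields

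$$\frac tT\,R([T])\le\gamma\Big(k-1+\frac{tm\ell}{D}+\frac{\ell\tau}{\gamma D}\Big).$$

The last two terms satisfy

$$\frac{tm\ell}{D}\overset{a}{\le}\frac{\ell(T+1)}{T^3},\qquad \frac{\ell\tau}{\gamma D}=\ell T\binom Tk\binom tk3^{-T}\overset{b}{\le}2^{3/2}\ell T\Big(\frac{2^{3/2}}3\Big)^T,$$

where $a$ uses (11) and $b$ uses $t\le(T+3)/2$. Both bounds are independent of $\phi$ and tend to zero, because $2^{3/2}<3$. Choose $T_0\ge3$ so that both are at most $1/2$ for $T\ge T_0$. Then every point of $\mathcal G^{(m)}$ satisfies

$$R([T])\le\frac kt\,\gamma T<\phi\,\gamma T.$$

This proves the lower bound. ∎

### C. Upper bound in Theorem 3(ii)

The following lemma reduces the number of constraints that must be preserved. Its proof uses Katona's cycle method [17].

**Lemma 4.** For every $R\in\mathbb R_+^T$ there is a family $\mathcal F$ of at most $2T^5b(\phi)^T$ sets such that every nonempty $A\subseteq[T]$ contains some $F\in\mathcal F$ with $R(F)\ge\phi R(A)$.

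*Proof.* Fix $t\in[T]$, and put $k=\lceil\phi t\rceil$ and $j=k-1$. Since $j/t<\phi$, Fact 4 gives $\binom tj\ge z(\phi)^{-j}/(t+1)$, which is also true for $j=0$. Therefore

$$\frac{\binom Tk}{\binom tk}=\frac{T-j}{t-j}\cdot\frac{\binom Tj}{\binom tj}\le T(T+1)\binom Tjz(\phi)^j\le T(T+1)\,b(\phi)^T=:D'.$$

Let $|A|=t$. In any cyclic order of $A$, at least one of the $t$ arcs of length $k$ has weight at least $\frac ktR(A)\ge\phi R(A)$. Averaging over cyclic orders shows that at least a fraction $1/t$ of the $k$-element subsets of $A$ have this property.

A uniformly random $k$-element subset of $[T]$ thus serves $A$ with probability at least $1/(tD')$. Draw $\lceil tTD'\rceil$ such subsets independently. None serves $A$ with probability at most $e^{-T}$. Since $2^Te^{-T}<1$, some outcome serves every set of size $t$.

Taking the union over $t$ gives at most $\sum_t(tTD'+1)\le T^3D'\le2T^5b(\phi)^T$ sets. ∎

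Let $R\in\mathcal R_r$. By Theorem 1, $R\in\mathcal R(\bar f)$ for some mixture $\bar f$ of functions $f_P$. Take $\mathcal F$ from Lemma 4, and apply Fact 2 to the vectors $(f_P(F))_{F\in\mathcal F}$. We obtain a mixture $\tilde f$ of at most $|\mathcal F|$ functions $f_P$ with $\tilde f\ge\bar f$ on $\mathcal F$. For a nonempty $A$ and the corresponding $F\subseteq A$,

$$\tilde f(A)\ge\tilde f(F)\ge\bar f(F)\ge R(F)\ge\phi R(A).$$

Hence $\phi R\in\mathcal R^{(|\mathcal F|)}$, and Theorem 3 is proved. ∎

**Remark 3 (Size of the rates).** For a fixed $\phi$, the rate $\gamma$ in Section VI-B is exponentially small. To see why this is necessary, suppose that each input alphabet has at most $J\ge2$ letters, so that $0\le f_P(A)\le|A|\log J$. Sample $m=\lceil T(\log J)^2/\eta^2\rceil$ phases independently from a given mixture, as in the sparsification of game strategies [18].

By Hoeffding's inequality, the constraint on $A$ drops by more than $\eta|A|$ with probability at most $e^{-2T}$. The union bound and Fact 3 then show that $m$ phases lose at most $\eta$ bits per sender. For bounded alphabets and fixed $\phi<1$, an exponential lower bound for the sum rate thus requires an exponentially small sum capacity.

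## VII. Conclusion

We have shown that the convex hull formula does not give the capacity region of a classical or classical-quantum AVMAC. Its worst-case loss is a factor of exactly $9/5$ for two senders, and $T-o(1)$ for $T$ senders. Coded time sharing recovers the region. In the worst case it needs $2^T-1$ phases, and the exponent of the number needed for a fraction $\phi$ is $C_Z(\phi)$.

We have not determined $\kappa_T$ exactly for $T\ge3$. Our examples also use $2^T-1$ states, and we do not know whether exponentially many phases can be necessary when the number of states is polynomial in $T$.

## Appendix A: Proof of Theorem 1

### A. Converse part

Consider a length-$n$ code with error $\varepsilon_n$, message sizes $M_i$, messages $W$ and keys $K$. Write $X(j)$ for the input tuple at position $j$. Fix $A$, and let the jammer draw the states independently from distributions $Q_1,\dots,Q_n$. Then

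$$\begin{aligned}(1-\varepsilon_n)\sum_{i\in A}\log M_i-1&\overset{a}{\le}H(B^n|W_{A^c}K)-H(B^n|WK)\\&\overset{b}{\le}\sum_{j=1}^n\big[H(B_j|X_{A^c}(j))-H(B_j|X(j))\big].\end{aligned}$$

Step $a$ uses Fano's inequality and data processing. In step $b$, the first term is bounded by subadditivity, since $X_{A^c}(j)$ is determined by $(W_{A^c},K)$. The second term is evaluated exactly, since the output is a product state given $(W,K)$.

Taking the infimum over each $Q_j$ turns the right side into $\sum_jf_{P_j}(A)$. If the code has at most $m$ phases, then $\frac1n\sum_jf_{P_j}$ is a mixture of at most $m$ functions. For an arbitrary code, Fact 2 dominates it by a mixture of at most $2^T-1$ functions. Both sets of mixtures are compact by Fact 1. Letting $n\to\infty$ along a convergent subsequence proves both converse statements.

### B. Achievability part

Let $R\in\mathcal R(\bar f)$ with $\bar f=\sum_{u=1}^m\lambda_uf_{P_u}$. Call a nonempty set *active* if all its senders have positive rate. After decreasing the positive rates slightly, we may assume that $R(A)<\bar f(A)$ for every active $A$, and that the $\lambda_u$ are rational.

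*1) Reduction to a finite state set.* We use an outer approximation as in [15]. Let $\mathcal W$ be the closed convex hull of the channels $x\mapsto\rho_{x,s}$. Let the receiver replace each output by the maximally mixed state with probability $\eta>0$. The resulting compact convex set $\mathcal W_\eta$ lies in the relative interior of the set of all channels.

Cover $\mathcal W_\eta$ by finitely many cubes of channels, each meeting $\mathcal W_\eta$ and of diameter at most $\eta$. The convex hull of their vertices contains $\mathcal W_\eta$ and lies within $O(\eta)$ of $\mathcal W$. For small $\eta$, uniform continuity of entropy preserves the strict inequalities for this finite family of vertices. The error of a code is affine in the channel at each position, so a code for the vertices also works for $\mathcal W_\eta$. We may thus assume that $\mathcal S$ is finite.

*2) Reduction to one input distribution.* Let $a$ be a common denominator of the $\lambda_u$. Regard $a$ channel uses as one, with independent inputs of which $a\lambda_u$ have distribution $P_u$. For every joint distribution of the $a$ states, independence of the inputs and strong subadditivity give

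$$I[X_A^a;B^a|X_{A^c}^a]\ge\sum_{j=1}^a\big[H(X_A(j))-H(X_A(j)|B_jX_{A^c}(j))\big]\ge a\bar f(A).\tag{12}$$

An i.i.d. random code for this block channel has at most $m$ phases as a code for the original channel. Leftover positions can be filled with letters drawn from $P_1$. It remains to treat one distribution $P$ with $R(A)<f_P(A)$ for every active $A$.

*3) Encoder and error analysis.* Each sender draws $\lfloor2^{nR_i}\rfloor$ codewords with i.i.d. letters from its marginal of $P$, and this codebook is its key. For an active $A$, choose $r_A\in(R(A),f_P(A))$ and take the projectors of Fact 5. For the other sets take the identity. Those sets never occur as $d(w,w')$, because a sender of rate zero has only one message.

Fix any distribution $\nu$ on $\mathcal S^n$. For each choice of codebooks, apply Fact 6 to the states $\rho_w=\sum_{s^n}\nu(s^n)\rho_{X^n(w),s^n}$. If $d(w,w')=A$, the conditional mean of $\rho_w$ given $X^n(w')$ depends only on $X^n_{A^c}(w')$. By Fact 5, the expected error is at most

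$$\delta+C(T,\delta)\Big(o(1)+\sum_{A\text{ active}}2^{-n(r_A-R(A))+O(\log n)}\Big)=\delta+o(1),$$

uniformly in $\nu$.

The expected error is affine in $\nu$, and affine in the family of POVMs indexed by the codebooks. Both range over compact convex sets. The minimax theorem therefore gives one family with error at most $\delta+o(1)$ for every $s^n$. Since $\delta>0$ is arbitrary, $R$ is achievable. Unlike the decoders of [1], this decoder may depend on the channel family. ∎

## Appendix B: Proof of Lemma 3

Given a product distribution $P$ on $[3]^T$, round each marginal probability up to a multiple of $1/T$. Let $\tilde P$ be the product of the rounded marginals. Then $\tilde P\ge P$ and

$$\sum_c\tilde P(c)\le(1+3/T)^T\le e^3.$$

At most $(T+1)^{3T}$ functions $\tilde P$ arise in this way.

Draw $c^1,\dots,c^N$ independently and uniformly. For a fixed $\tilde P$, the variables $Y_j=\min\{1,\tilde P(c^j)/\tau\}$ are independent and lie in $[0,1]$. Their means sum to at most $N3^{-T}e^3/\tau=e^3$. Since $2^y\le1+y$ on $[0,1]$,

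$$\mathbb E\,2^{\sum_jY_j}\le\prod_j(1+\mathbb EY_j)\le e^{e^3}<2^{29}.$$

By Markov's inequality and the union bound, the probability that $\sum_jY_j>\ell$ for some $\tilde P$ is at most $(T+1)^{3T}2^{29-\ell}=1/2$. So some choice of words works for every $\tilde P$, and hence for every $P$. ∎
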